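# The Bit Complexity of Distributed Nonconvex Multiagent Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits a network of agents must broadcast to find an $\varepsilon$-stationary point of a sum of smooth nonconvex costs, with a common convex regularizer and constraint set. Local computation and message encoding are unrestricted. Suppose that $I$ agents hold $(L/I)$-smooth costs in high dimension $m$, and that the initial optimality gap is $\Delta$. On the complete graph the answer is $\Theta(\sqrt I\,mL\Delta/\varepsilon^2)$ for randomized algorithms and $\Theta(I\,mL\Delta/\varepsilon^2)$ for deterministic ones, with no logarithmic gap. Both lower bounds hold on every time-varying sequence of digraphs. For unequal smoothness constants, the complexity is governed by their $\ell_{2/3}$ and $\ell_{1/2}$ quasi-norms, up to powers of $\log I$. We also determine the randomized complexity, up to logarithms, on every network with recurrent bidirectional links. The upper bounds are attained by successive convex approximation-type steps with quantized gradient tracking.

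## I. Introduction

In sensor networks, cooperative control and distributed learning, the data of a problem are spread over many agents, and communication often costs more than computation. A standard model is

$$\min_{x\in\mathcal K}\ U(x)\triangleq\sum_{i=1}^I f_i(x)+G(x).\tag{1}$$

The smooth, possibly nonconvex cost $f_i:\mathbb R^m\to\mathbb R$ is known only to agent $i$. The convex regularizer $G$ and the closed convex set $\mathcal K$ are known to all.

The SONATA algorithm of Sun, Scutari and Palomar [1] extends NEXT [2] and solves (1) over time-varying digraphs. In each iteration, every agent minimizes a local surrogate and broadcasts two vectors of length $m$. On a given network, $O(\varepsilon^{-2})$ iterations give an $\varepsilon$-stationary point [3], so each agent sends on the order of $m/\varepsilon^2$ numbers. The surrogates can be much richer than Taylor models. Our goal is to find out whether better surrogates, better codes, or any other device can reduce this load.

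Lower bounds in the literature are of two kinds. Those that grow like $\varepsilon^{-2}$ restrict the algorithm to an oracle, span or compressor model [4]–[7]. Those that cover all algorithms began with the $\Omega(m\log(1/\varepsilon))$ bound of Tsitsiklis and Luo for convex problems [8]; see [9]–[11] for later work, and [12] for a one-round bound and a discussion of the gap between the two kinds. For nonconvex problems, the closest results are the two-party bounds for local search and potential games in [13], [14]. We know of no bound for arbitrary algorithms in which the dimension multiplies the iteration count $\varepsilon^{-2}$, even for two agents.

This paper proves such bounds, with the correct dependence on the number of agents. Our findings are:

i) A deterministic algorithm must send on the order of $m$ bits per agent for each step that gradient descent would take. Up to logarithms, the topology is irrelevant.

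ii) Randomization saves a factor of order $\sqrt I$ on the complete graph, and no more on any network.

iii) On a network with bidirectional links, the saving is set by a packing parameter. A planar grid is almost as good as the complete graph, while a ring gains almost nothing.

Section II states the model and the results. Section III proves the lower bounds, and Section IV gives the matching algorithms. Section V treats special cases and relates them to existing methods. Section VI concludes.

## II. Problem Setting and Main Results

Throughout, $c$ and $C$ denote positive universal constants, which may change from line to line.

**Assumption A (Problem setup).**

- **(A1)** $\mathcal K\ni0$ is closed and convex, and $G:\mathbb R^m\to\mathbb R$ is convex.
- **(A2)** $\nabla f_i$ is $L_i$-Lipschitz on $\mathbb R^m$, where $I\ge2$ and $L_1\ge\dots\ge L_I>0$.
- **(A3)** $U(0)-\inf_{\mathcal K}U\le\Delta$, and $\|\nabla f_i(0)\|\le\Gamma$ for all $i$.

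A point $x\in\mathcal K$ is *$\varepsilon$-stationary* if
$$\operatorname{dist}\Big(0,\ \sum_i\nabla f_i(x)+\partial G(x)+N_{\mathcal K}(x)\Big)\le\varepsilon .$$

**On the algorithms.** Time is slotted, and a message broadcast in a slot reaches the sender's out-neighbors in the digraph of that slot. The agents know their labels, the constants above and the whole graph sequence. Randomized algorithms also have shared random coins.

A message is any measurable function of what its sender knows, written in a prefix-free code. A finite schedule specifies who transmits in each slot. It may depend on the graphs and the coins but not on the costs, so silence carries no information. At the end, a designated agent outputs a point.

The *load* of an algorithm is the worst-case total number of bits broadcast. Let $\mathsf D$ be the least load of a deterministic algorithm that outputs an $\varepsilon$-stationary point on every instance satisfying Assumption A. Define $\mathsf R$ in the same way for randomized algorithms with success probability at least $2/3$.

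**On the network topology.** Let $\mathcal G$ be the undirected graph that joins two agents if a link between them ever appears, in either direction. We assume that $\mathcal G$ is connected, and we measure distances in $\mathcal G$. The *weight* of a set of agents is $L(V)=\sum_{i\in V}L_i$. Define

$$\Xi\triangleq\max\ D\,k^{3/2}\min_{a\le k}L(V_a),\tag{2}$$

where the maximum is over integers $k\ge2$, $D\ge1$ and nonempty sets $V_1,\dots,V_k$ at pairwise distance at least $D$. Taking singletons gives $\Xi\ge\max_{k\ge2}k^{3/2}L_k$.

**Assumption B (On accuracy and dimension).** Let $Q=\Delta\sum_iL_i/\varepsilon^2$. For a small universal $c_0$ and a large universal $C_0$,
$$\varepsilon^2\le c_0L_I\Delta,\qquad \varepsilon\le c_0\Gamma,\qquad m\ge C_0\,Q\log Q .$$

Here $Q\ge I$ is the iteration count of gradient descent, up to a constant. The condition on $m$ is used only in the lower bounds.

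**Theorem 1.** *Under Assumptions A and B, on every sequence of digraphs,*
$$\mathsf R\ge c\,m\,\Xi\,\frac{\Delta}{\varepsilon^2},\qquad \mathsf D\ge c\,m\max_{k\ge2}\big(k^2L_k\big)\frac{\Delta}{\varepsilon^2}.$$
*This holds even if $\mathcal K=\mathbb R^m$ and $G=0$.*

**Theorem 2.** *Let Assumptions A and B hold, and put $E_0=Im\log(I\Gamma/\varepsilon)$.*

*(a) On the complete graph,*
$$\mathsf R\le Cm\Big(\sum_{i\ge2}L_i^{2/3}\Big)^{3/2}\frac{\Delta}{\varepsilon^2}+CE_0,\qquad \mathsf D\le Cm\Big(\sum_{i\ge2}L_i^{1/2}\Big)^{2}\frac{\Delta}{\varepsilon^2}+CE_0 .$$

*(b) If every edge of $\mathcal G$ appears infinitely often in each direction, then*
$$\mathsf R\le Cm\,\Xi\,\frac{\Delta}{\varepsilon^2}\log^C(Q\Gamma/\varepsilon).$$

*(c) If the links that appear infinitely often form a strongly connected digraph, then*
$$\mathsf D\le CIm\Big(\sum_{i\ge2}L_i\Big)\frac{\Delta}{\varepsilon^2}\log(Q\Gamma/\varepsilon).$$

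**Corollary 1.** *Under Assumptions A and B, let $L_i=L/I$ for all $i$ and let the graph be complete. Then, up to the additive term $O(E_0)$,*
$$\mathsf R=\Theta\Big(\frac{\sqrt I\,mL\Delta}{\varepsilon^2}\Big),\qquad \mathsf D=\Theta\Big(\frac{I\,mL\Delta}{\varepsilon^2}\Big).$$

The term $E_0$ is of lower order as $\varepsilon\to0$. For unequal constants, the leading terms of Theorem 2(a) exceed the lower bounds by at most $C\log^{3/2}I$ and $C\log^2I$, because $\sum_{k=2}^I1/k\le\ln I$.

## III. Lower Bounds

We first pass to a more powerful model. A *blackboard protocol* is a binary tree. At each inner node, one party writes a bit that is a function of its own input, and everyone sees it. The leaf reached is the *transcript* $\Pi$, and one party then computes the output. The *length* $S$ is the depth of the tree. A randomized protocol is a distribution over trees.

We extend the bit functions by zero to inadmissible inputs. The inputs that lead to a given leaf then form a product set.

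**Proposition 1.** *Let Assumption B hold, with $2\le k\le I$, $\ell\ge L_I$ and $k\ell\le\sum_iL_i$. Suppose that $k$ parties hold costs with $\ell$-Lipschitz gradients satisfying (A3), and that $\mathcal K=\mathbb R^m$ and $G=0$. A protocol that finds an $\varepsilon$-stationary point with probability at least $1/2$ has $S\ge c\,mk^{3/2}\ell\Delta/\varepsilon^2$. A deterministic protocol has $S\ge c\,mk^2\ell\Delta/\varepsilon^2$.*

*Proof of Theorem 1.* We sum over layers of cuts, as in [15]. Take $V_1,\dots,V_k$ and $D$ attaining (2), and let $\ell=\min_aL(V_a)$. Party $a$ splits its cost among the agents of $V_a$ in proportion to their $L_i$. All other agents receive the zero cost.

Fix an integer $0\le j<D/2$. The balls of radius $j$ around the sets $V_a$ are disjoint. Party $a$ simulates the agents in its ball, and writes on the board the messages of those at distance exactly $j$ from $V_a$. Every party simulates the agents outside all the balls. This reproduces the network algorithm.

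The $\lceil D/2\rceil$ layers are disjoint. In any run, at most a sixth of them therefore send more than $12\mathsf R/D$ bits. Choose $j$ uniformly and stop when this budget would be exceeded. The resulting protocol succeeds with probability at least $1/2$, and Proposition 1 gives the bound on $\mathsf R$.

For $\mathsf D$, take $V_a=\{a\}$, $\ell=L_k$ and $j=0$, with no stopping. ∎

### A. The hard instance at a glance

A stationary point can be described with about $m$ bits, so the bits we want to charge cannot all be stored in it. The instance has $T$ stages that share one long register $y$.

**Step 1: Loading.** In stage $t$, the register $y$ is drawn to the mean of vectors held by half of the agents.

**Step 2: Lookup.** The other half hold a table that maps this mean to a short password $w_t$. The password is pushed into a small register $z_t$, and then $y$ is reused.

**Step 3: Verification.** The register $z_t$ can stay away from zero only near the right password. This is the unique common element of two huge sets, one held by each half.

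Every stationary point then contains all $T$ passwords. To obtain one, the agents must either intersect the sets or communicate the mean. Joint verification by two parties also underlies [13], and our gates are related to the smoothed progress indicators of [16].

### B. Construction

Let $\beta=2\sqrt k$ in the randomized case and $\beta=1$ in the deterministic case. With a universal $c_1$ fixed below, set
$$T=\Big\lfloor\frac{c_1k\ell\Delta}{\beta\varepsilon^2}\Big\rfloor,\qquad \omega=kTm,\qquad N=\omega^4,\qquad p=\lfloor k/2\rfloor,$$
$$d'=\lceil1600\ln N\rceil,\qquad d=m-Td',\qquad M=\lfloor e^{d/20}\rfloor .$$
Assumption B gives $1\le T\le Q$. By taking $C_0$ large we ensure

$$d\ge m/2,\qquad T\ln N\le\delta_0d,\tag{3}$$

with $\delta_0$ as small a universal constant as we wish. It suffices to prove $S\ge c\,kTd$.

Write $x=(y,z_1,\dots,z_T)$, with $y\in\mathbb R^d$ and $z_t\in\mathbb R^{d'}$, and put $\hat z=z/\|z\|$. Fix unit vectors $e_1,\dots,e_N\in\mathbb R^{d'}$ with $|e_a^Te_b|\le1/20$ for $a\ne b$. Normalized random sign vectors have this property with positive probability, by Hoeffding's inequality.

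**The data.** Stage $t\in[T]$ consists of:

- sets $X_t,Y_t\subset[N]$ with exactly one common element $w_t$;
- a table of pairs $(v_{t,j},h_t(j))\in\mathbb R^d\times[N]$, for $j\in[M]$;
- vectors $\xi_{i,t,a}\in\mathbb R^d$, for $i\in[p]$ and $a\in[N]$, with means $\theta_{t,a}=\frac1p\sum_i\xi_{i,t,a}$.

Party $i\le p$ holds all the $X_t$ and its own vectors $\xi_{i,t,a}$. Each party $i>p$ holds all the $Y_t$ and all the tables. We call these the *first* and *second group*. Put $w_0=1$. The data are *valid* if, for all indices:

- **(V1)** $\|v_{t,j}-v_{t,j'}\|>1$ for $j\ne j'$;
- **(V2)** $\|\xi_{i,t,a}\|\le\beta$ and $\|\theta_{t,a}\|\le5/4$;
- **(V3)** for each $t$, some $j$ has $h_t(j)=w_t$ and $\|\theta_{t,w_{t-1}}-v_{t,j}\|\le1/4$.

**The password registers.** Let $\psi_a(z)=(e_a^Tz-\frac45\|z\|)_+$. No unit vector has inner product at least $3/4$ with two of the $e_a$, since $\|e_a+e_b\|^2\le2.1$. Hence the supports of the $\psi_a$ meet only at $0$. Define

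$$R_t(z)=\tfrac12\|z\|^2+(\|z\|-1)_+^2+25\sum_{a=1}^N\big(1-\mathbf 1_{X_t}(a)-\mathbf 1_{Y_t}(a)\big)\psi_a(z)^2 .$$

The coefficient of $\psi_a^2$ is $-25$ for $a=w_t$, and is $0$ or $25$ otherwise. We have $\psi_a(z)\le\|z\|/5$ and $\nabla\psi_a^2=2\psi_a(e_a-\frac45\hat z)$. It follows that any sum of the $\psi_a^2$ with bounded coefficients has a $C$-Lipschitz gradient, and that $R_t\ge-1$.

**Lemma 1.** *Let $w=w_t$.*

*(a) If $\psi_w(z)=0$, then $\|\nabla R_t(z)\|\ge\|z\|$.*

*(b) If $\|z\|\le1$ and $\lambda\ge0$, then $\|\nabla R_t(z)-\lambda e_w\|\ge\max\{\|z\|/10,\ \lambda/71\}$.*

*Proof.* In case (a), homogeneity of the $\psi_a^2$ gives $z^T\nabla R_t(z)\ge\|z\|^2$.

For (b), put $b=\nabla R_t(z)-\lambda e_w$. Where $\psi_a>0$, we have $\|e_a-\frac45\hat z\|\le\frac35$. Thus $\|\nabla R_t(z)\|\le7\|z\|$ and $\lambda\le\|b\|+7\|z\|$. It remains to show that $\|b\|\ge\|z\|/10$.

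Suppose first that $\psi_a(z)>0$ for an $a$ with coefficient $25$. Then $e_a^T\nabla R_t(z)\ge\frac45\|z\|$, so
$$\|b\|\ge\tfrac45\|z\|-\tfrac1{20}\big(\|b\|+7\|z\|\big),$$
which suffices.

Otherwise $\nabla R_t(z)=z-50\psi_w(z)(e_w-\frac45\hat z)$. Let $z^\perp$ be the part of $z$ orthogonal to $e_w$. The corresponding part of $b$ is $(1+40\psi_w(z)/\|z\|)z^\perp$, so we may assume $\|z^\perp\|<\|z\|/10$. Then $|e_w^T\hat z|>0.99$. If $e_w^T\hat z<0$, then $e_w^Tb\le-0.99\|z\|$. If $e_w^T\hat z>0$, then
$$e_w^Tb\le(1-50\cdot0.19\cdot0.2)\|z\|=-0.9\|z\|.\qquad∎$$

**The gates.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2/5]$ and $0$ on $[1/2,\infty)$. Put $q(z)=\chi(\|z\|)^2$, use the convention $z_0=e_1$, and define

$$\sigma_t=1-q(z_t)+\sum_{1\le s<t}q(z_s),\qquad g_{t,a}=\chi(2\sigma_t)\,\chi\big(\|\hat z_{t-1}-e_a\|^2\big).$$

On the support of $g_{t,a}$ we have $q(z_t)\ge3/4$, $\sum_{1\le s<t}q(z_s)\le1/4$, $\|z_{t-1}\|\ge2/5$ and $e_a^T\hat z_{t-1}\ge3/4$. So the gates have pairwise disjoint closed supports.

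Since $\|\nabla q\|^2\le Cq$, we have $\|\nabla\sigma_t\|\le C$ on these supports. The Hessian of $\sigma_t$ is block diagonal with bounded blocks. Hence the first two derivatives of every gate are bounded by $C$ in operator norm.

**The objective.** Fix a smooth $\zeta$ with $\zeta(s)=s$ for $s\le2$, with $0\le\zeta'\le1$, and constant for $s\ge3$. Let $\Phi(y)=\zeta(\|y\|)\hat y$, in either dimension. Then $\|\Phi\|\le3$, the Jacobian $\nabla\Phi$ has norm at most $1$, and the second derivative is bounded by $C$. Let
$$H_t(y)=\sum_j\chi(\|y-v_{t,j}\|)\,e_{h_t(j)}.$$
By (V1), its terms have disjoint supports. For a small universal $\eta>0$, define

$$F(x)=\sum_tR_t(z_t)+\frac\eta2\|y\|^2-\sum_{t,a}g_{t,a}\Big[\eta\,\theta_{t,a}^T\Phi(y)+\eta^2H_t(y)^T\Phi(z_t)\Big].\tag{4}$$

**Lemma 2.** *For valid data, $F(0)-\inf F\le2T$. If $\|\nabla F(x)\|\le\eta^3$, then $\psi_{w_t}(z_t)>0$ for every $t$.*

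*Proof.* At most one gate is active near any point. So the last sum in (4) and its gradient are bounded by $C\eta$. The first claim follows from $F(0)=0$ and $R_t\ge-1$.

If $\|\nabla F(x)\|\le\eta^3$, then $\|\nabla R_t(z_t)\|\le1/40$ for every $t$. By Lemma 1, each register is of one of two kinds. It is *empty* if $\|z_t\|\le1/4$. It is *solved* if $\|z_t\|>1$ and $\psi_{w_t}(z_t)>0$.

Suppose that some register is empty, and let $t$ be the first. Near $x$, the gate $g_{t,w_{t-1}}$ equals $1$ and all other gates vanish. Put $\theta=\theta_{t,w_{t-1}}$. The bound on $\nabla_yF$ gives
$$\|y-\nabla\Phi(y)\theta\|\le C\eta\le1/10 .$$
Hence $\|y\|<2$, so $\nabla\Phi(y)$ is the identity and $\|y-\theta\|\le1/10$. By (V3), $H_t(y)=e_{w_t}$. Therefore
$$\nabla_{z_t}F(x)=\nabla R_t(z_t)-\eta^2e_{w_t}.$$
By Lemma 1(b), this has norm at least $\eta^2/71>\eta^3$, a contradiction. ∎

**Splitting and scaling.** For $i\le p$, let
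$$\phi_i=-\frac{25}p\sum_t\sum_{a\in X_t}\psi_a(z_t)^2-\frac\eta p\sum_{t,a}g_{t,a}\,\xi_{i,t,a}^T\Phi(y).$$
For $i>p$, let $\phi_i=(F-\sum_{j\le p}\phi_j)/(k-p)$. Each $\phi_i$ depends only on the data of party $i$. For valid data, both $\|\nabla\phi_i(0)\|$ and the Lipschitz constant of $\nabla\phi_i$ are at most $C_1\beta/k$, for a universal $C_1\ge1$. Set

$$f_i(x)=\frac{\varepsilon s}{\eta^3}\,\phi_i(x/s),\qquad s=\frac{C_1\beta\varepsilon}{\eta^3k\ell},\qquad c_1=\frac{\eta^6}{2C_1}.$$

These costs have $\ell$-Lipschitz gradients and satisfy (A3). By Lemma 2, any $\varepsilon$-stationary point of their sum determines $w_1,\dots,w_T$.

We let the output party append its guesses $\hat w_1,\dots,\hat w_T$ to the transcript. By (3), these $T\lceil\log_2N\rceil$ bits are negligible compared with $c\,kTd$. From now on $S$ includes them, and we may assume $S\le\omega/2$.

### C. Two communication lemmas

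**Lemma 3.** *There is a law $\nu$ on pairs $X,Y\subset[N]$ with $|X\cap Y|=1$ such that no two-party protocol of length $2\omega$ names the common element with probability above $\omega^{-5/2}$.*

*Proof.* Deciding whether $|X\cap Y|$ is $0$ or $1$, with shared coins and error $1/3$, takes $\Omega(N)$ bits [17]. If no such $\nu$ existed, the minimax theorem would give a randomized protocol that succeeds on every such pair with probability at least $\omega^{-5/2}$. Repeating it $\lceil2\omega^{5/2}\rceil$ times and checking each candidate would decide the question with $O(\omega^{7/2})$ bits. This is impossible, since $N=\omega^4$ is large. ∎

The next lemma bounds what a blackboard reveals about a Gaussian mean. Bounds for product and sparse priors are known [18]; here we need an arbitrary prior. The use of reverse hypercontractivity in converse bounds follows [19]. We write $\mathbb H$ and $\mathbb I$ for entropy and mutual information, in nats.

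**Lemma 4.** *Let $u$ be a random vector with finite support and $\|u\|^2\le T$. Let $\xi_i=u+\sigma Z_i$ for $i\in[p]$, where the $Z_i$ are independent standard Gaussian vectors, independent of $u$. Let $\Pi$ be a function of $(\xi_1,\dots,\xi_p)$ with at most $2^S$ values, whose level sets are product sets. Then for $0<\rho<1$,*
$$\mathbb I(u;\Pi)\le\frac T{2\rho\sigma^2}+\frac\rho{1-\rho}\,S\ln2 .$$

*Proof.* Borell's reverse hypercontractive inequality [20], with exponents $0$ and $1-\rho$, states the following. For independent standard Gaussian vectors $Z,Z'$ and any measurable set $A$,

$$\mathbb E\ln\Pr\big(\sqrt\rho\,Z+\sqrt{1-\rho}\,Z'\in A\mid Z\big)\ge\frac{\ln\Pr(Z\in A)}{1-\rho}.\tag{5}$$

For a level set $A=A_1\times\dots\times A_p$, let $P_u(A)$ be its probability given $u$. Define
$$\kappa_A(v)=\prod_i\Pr\big(v+\sigma\sqrt{1-\rho}\,Z'\in A_i\big),\qquad P_*(A)=\mathbb E\,\kappa_A(\sigma\sqrt\rho\,Z).$$
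Then $P_*$ is a probability law on the level sets, and it does not depend on $u$.

The divergence of the law of $u+\sigma\sqrt\rho Z$ from that of $\sigma\sqrt\rho Z$ is $\|u\|^2/(2\rho\sigma^2)$. A change of measure and Jensen's inequality, followed by (5) for each factor, give
$$\ln P_*(A)\ge\mathbb E_Z\ln\kappa_A(u+\sigma\sqrt\rho\,Z)-\frac T{2\rho\sigma^2}\ge\frac{\ln P_u(A)}{1-\rho}-\frac T{2\rho\sigma^2}.$$
Consequently
$$\mathbb I(u;\Pi)\le\mathbb E\ln\frac{P_u(\Pi)}{P_*(\Pi)}\le\frac T{2\rho\sigma^2}+\frac\rho{1-\rho}\,\mathbb H(\Pi\mid u),$$
and $\mathbb H(\Pi\mid u)\le S\ln2$. ∎

Let $\mathcal Q=\{\pm d^{-1/2}\}^d$. Two independent uniform points of $\mathcal Q$ are within distance $1$ with probability at most $e^{-d/8}$. Hence $M$ independent points satisfy (V1), except with probability at most $e^{-d/40}$.

### D. Proof of Proposition 1: randomized protocols

**Step 1: The input law.** Fix a set $\mathcal C\subset\mathcal Q$ of $M$ points satisfying (V1), and use it in every table. We view $h_t$ as a map from $\mathcal C$ to $[N]$. Independently for each $t$, draw:

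- $(X_t,Y_t)$ from $\nu$, and $u_t$ uniformly from $\mathcal C$;
- $h_t$ uniformly among the maps with $h_t(u_t)=w_t$;
- $\xi_{i,t}=u_t+\sigma Z_{i,t}$, with $\sigma^2=p/(64d)$ and independent standard Gaussian vectors $Z_{i,t}$.

Set $\xi_{i,t,a}=\xi_{i,t}$ for all $a$, and call the resulting law $P$.

A standard Gaussian vector has norm above $2\sqrt d$ with probability at most $e^{-d/2}$. So the data are valid except with probability $(p+1)Te^{-d/2}\le0.01$. Fixing the coins gives a deterministic protocol that guesses all the passwords with probability at least $0.49$. Let $W$ consist of all the $X_t$, $Y_t$ and $h_t$.

**Step 2: The transcript nearly identifies $u_t$.** Fix $t$. Let $P'$ be the law obtained by making $h_t$ uniform and independent of everything else. Then
$$dP/dP'=N\,\mathbf 1\{h_t(u_t)=w_t\}.$$
Under $P'$, the pair $(X_t,Y_t)$ is independent of all other data. Two parties can therefore play the two groups, and Lemma 3 gives $P'(\hat w_t=w_t)\le0.01$.

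Let $V$ consist of all the random variables other than $h_t$. Let $\mathcal H$ be the set of maps $h$ for which the second group, with $h$ in place of $h_t$, is consistent with $\Pi$. By the product property, $h_t$ is uniform on $\mathcal H$ under $P'$ given $(V,\Pi)$.

For $v\in\mathcal C$, let $\alpha(v)$ be the fraction of $h\in\mathcal H$ with $h(v)=w_t$. Define the list
$$\mathcal L=\{v\in\mathcal C:\alpha(v)>4/N\}.$$
Both $\mathcal H$ and $\mathcal L$ are determined by $(\Pi,W)$ and also by $(\Pi,V)$. Changing measure gives

$$P(\hat w_t=w_t,\ u_t\notin\mathcal L)=\mathbb E'\big[\mathbf 1\{\hat w_t=w_t,\ u_t\notin\mathcal L\}\,N\alpha(u_t)\big]\le0.04.\tag{6}$$

We now bound the size of the list. Let $\mu$ be the density of $\mathcal H$ among all maps, and let $n(h)$ count the $v\in\mathcal L$ with $h(v)=w_t$. The mean of $e^{n(h)}$ over all maps is at most $e^{2|\mathcal L|/N}$. Its mean over $\mathcal H$ is at least $e^{4|\mathcal L|/N}$, by Jensen's inequality. Thus
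$$|\mathcal L|\le\tfrac N2\ln(1/\mu).$$

Given $V$, there are at most $2^S$ transcripts, and each has $P'$-probability equal to its own $\mu$. Since $P\le NP'$, the event $\mu<2^{-S}/(100N)$ has $P$-probability at most $0.01$. Outside this event, $|\mathcal L|\le N^2$.

Together with (6), this gives $P(u_t\in\mathcal L,\ |\mathcal L|\le N^2)\ge0.4$. Fano's inequality for lists yields
$$\mathbb H(u_t\mid\Pi,W)\le\ln2+2\ln N+0.6\ln M .$$

**Step 3: Counting information.** Let $u=(u_1,\dots,u_T)$. The stages are independent, and the bound $dP/dP'\le N$ gives $\mathbb I(u_t;W)\le\ln N$. Hence $\mathbb H(u\mid W)\ge T(\ln M-\ln N)$. By Step 2 and (3),

$$\mathbb I(u;\Pi\mid W)\ge T(0.4\ln M-3\ln N-\ln2)\ge Td/100.\tag{7}$$

If $p<12800$, then $S\ge Td/100\ge c\,kTd$, and we are done.

Otherwise, condition on $W$ and apply Lemma 4 in dimension $Td$, with $\rho=6400/p\le1/2$. This gives
$$\mathbb I(u;\Pi\mid W)\le\frac{Td}{200}+\frac{12800\,S}p .$$
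Comparison with (7) gives $S\ge c\,kTd$. ∎

### E. Proof of Proposition 1: deterministic protocols

We use an adversary that tracks the density of the surviving inputs, in the spirit of [21]. Suppose that $S\le2^{-15}pTd$. Divide the run into $T$ phases of at most $2^{-14}pd$ bits each.

**Step 1: The adversary.** Independently for each $t$, draw $(X_t,Y_t)$ from $\nu$. Draw the $M$ table entries independently and uniformly from $\mathcal Q\times[N]$. Then choose a uniform index $J_t$, reset its label to $w_t$, and put $u_t=v_{t,J_t}$.

The vectors $\xi_{i,t,a}\in\mathcal Q$ are left open. For each $i\le p$, the adversary keeps a set $\mathcal A_i\subset\mathcal Q^{[T]\times[N]}$ of candidates, initially the whole space.

Call the block $(t,a)$ *fresh* if, for every $i$, its marginal under the uniform law on $\mathcal A_i$ is within total variation $1/4$ of uniform. Phase $t$ begins with the block $(t,w_{t-1})$ fresh. This is automatic for $t=1$. The phase has three parts, and probabilities in them refer to the current marginal of that block.

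1. Delete from each $\mathcal A_i$ the candidates whose block value has probability above $2/|\mathcal Q|$. By freshness, at least half of $\mathcal A_i$ remains, and every value now has probability at most $4/|\mathcal Q|$.

2. Run the protocol for one phase. The second group uses its actual data. Party $i\le p$ writes the bit that a majority of $\mathcal A_i$ would write, given the actual sets $X_1,\dots,X_T$, and the other candidates are deleted. Suppose that it writes $b_i$ bits. Let $B_i$ be the set of values that now have probability at least $1/(2|\mathcal Q|)$. These carry half of the mass, so $|B_i|\ge2^{-b_i-3}|\mathcal Q|$.

3. Choose the value in $B_i$ nearest to $u_t$, breaking ties by a fixed rule. Keep only the candidates with this block value.

Party $i$ loses a factor of at most $2^{b_i+d+2}$ in a phase. So at all times
$$\sum_i\ln\big(|\mathcal Q|^{TN}/|\mathcal A_i|\big)\le\big(S+pT(d+2)\big)\ln2\le\omega .$$

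For $t<T$, let $\mathcal L_t$ be the set of $a$ for which $(t+1,a)$ is not fresh after phase $t$. By Pinsker's inequality, each such block has divergence above $1/8$ from uniform for some $i$. Divergence from a product law is superadditive, so $|\mathcal L_t|\le8\omega$. Put $\mathcal L_T=\{\hat w_T\}$.

Let $d_H$ denote Hamming distance. Phase $t$ *fails* if

$$\varphi(u_t)\triangleq\frac1p\sum_id_H(u_t,B_i)>\frac d{64}\qquad\text{or}\qquad w_t\in\mathcal L_t.\tag{8}$$

The process stops at the first failure.

**Step 2: Failures are rare.** Fix $t$. Let $V$ consist of $(X_t,Y_t)$ and the random choices of all other stages. Let $\Pi_t$ be the transcript at the end of phase $t$, or a special symbol if that phase is not reached.

Given $V$, the variable $\Pi_t$ is a function of table $t$ alone, with at most $2^S+1$ values. Failure in phase $t$ is determined by $(V,\Pi_t,u_t)$.

Consider the *ideal* law, in which no label of table $t$ is reset and $u_t$ is replaced by an independent uniform point of $\mathcal Q$. For a table of independent entries and an independent uniform index $J$,
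$$\mathbb I\big(\Pi_t;\ (v_{t,J},h_t(J))\mid V\big)\le\mathbb H(\Pi_t\mid V)/M\le\omega/M .$$
By Pinsker's inequality, the joint law is within $\sqrt{\omega/M}$ of the product law in total variation.

Now condition on $h_t(J)=w_t$, which has probability $1/N$ under both laws. The joint law becomes the actual law of $(V,\Pi_t,u_t)$, and the product law becomes the ideal one. They differ by at most $N\sqrt{\omega/M}$.

We bound the two events in (8) under the ideal law. McDiarmid's inequality implies that, for uniform $u\in\mathcal Q$,
$$\mathbb E\,d_H(u,B)\le\sqrt{\tfrac d2\ln(|\mathcal Q|/|B|)}.$$
Since $\sum_ib_i\le2^{-14}pd$, concavity gives $\mathbb E\varphi(u_t)\le d/128$. The function $\varphi$ is $1$-Lipschitz for $d_H$, so the first event has probability at most $e^{-d/8192}$.

For the second event, $(X_t,Y_t)$ is independent of all other random choices. A party holding $X_t$ can play the adversary, while a party holding $Y_t$ plays the second group. The first party then names a uniformly random element of $\mathcal L_t$. Lemma 3 gives
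$$\Pr(w_t\in\mathcal L_t)\le8\omega\cdot\omega^{-5/2}.$$

**Step 3: The contradiction.** The probability that some phase fails, or that some table violates (V1), is at most
$$T\Big(N\sqrt{\omega/M}+e^{-d/8192}+8\omega^{-3/2}+e^{-d/40}\Big).$$
By (3), this is less than $1$.

Fix an outcome with no such event, and choose any element of each final set $\mathcal A_i$. Condition (V2) holds with $\beta=1$. Euclidean distance on $\mathcal Q$ equals $2\sqrt{d_H/d}$, so
$$\|\theta_{t,w_{t-1}}-u_t\|\le2\sqrt{\varphi(u_t)/d}\le1/4 .$$
This is (V3). The data are therefore valid, and they produce the constructed transcript. But $\hat w_T\ne w_T$, contradicting correctness. ∎

## IV. Algorithmic Design

The algorithm uses the decomposition of [1], [2]. One agent $o$ keeps its own cost and replaces the other costs by a linear term that is tracked over time. Put

$$\pi(x)=\sum_{i\ne o}\nabla f_i(x),\qquad \Lambda=\sum_{i\ne o}L_i,\qquad r=\frac\varepsilon{4\Lambda},\qquad n_*=\Big\lceil\frac{160\Lambda\Delta}{\varepsilon^2}\Big\rceil .$$

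By Assumption B, $n_*\le C\Lambda\Delta/\varepsilon^2$.

*Rounding at scale $s$* means rounding each coordinate to a neighboring multiple of $s/\sqrt m$. This can be done deterministically or without bias, and the error has norm at most $s$. By a volume count, a rounded vector within distance $Rs$ of a known point can be encoded in $O(m\log(2+R))$ bits.

### A. Successive approximation with a tracked gradient

> **Algorithm 1.** Set $x[0]=0$. For $n=0,\dots,n_*-1$:
>
> **[S.1]** Agent $o$ rounds $x[n]$ at scale $r/25$, obtaining $\bar x[n]$.
>
> **[S.2] Tracking.** Agent $o$ obtains an estimate $\tilde\pi[n]$ of $\pi(\bar x[n])$.
>
> **[S.3] Local step.** Agent $o$ chooses $x[n+1]$ to minimize
> $$f_o(x)+\tilde\pi[n]^T(x-x[n])+G(x)+\tfrac\varepsilon2\|x-x[n]\|$$
> over $x\in\mathcal K$ with $\|x-x[n]\|\le r$.

**Lemma 5.** *If $\mathbb E\|\tilde\pi[n]-\pi(\bar x[n])\|^2\le(\varepsilon/25)^2$ for all $n$, then a uniformly chosen point among $x[1],\dots,x[n_*]$ is $\varepsilon$-stationary with probability at least $0.68$. If the error is always at most $\varepsilon/25$, then some step is shorter than $r$, and its endpoint is $\varepsilon$-stationary.*

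*Proof.* Let $e_n=\|\tilde\pi[n]-\pi(x[n])\|$ and $s_n=\|x[n+1]-x[n]\|$. Rounding changes $\pi$ by at most $\varepsilon/100$, so $\mathbb Ee_n^2\le\varepsilon^2/400$.

Compare $x[n+1]$ with $x[n]$ in [S.3], and use the $\Lambda$-Lipschitz continuity of $\pi$. This gives
$$U(x[n+1])-U(x[n])\le s_n\big(e_n-3\varepsilon/8\big).$$
There are three types of step.

i) $e_n>\varepsilon/4$. This has probability at most $0.04$. The increase of $U$ is at most $4re_n^2/\varepsilon$, which has mean at most $r\varepsilon/100$.

ii) $e_n\le\varepsilon/4$ and $s_n=r$. Then $U$ decreases by at least $r\varepsilon/8$.

iii) $e_n\le\varepsilon/4$ and $s_n<r$. Then $U$ does not increase. The ball constraint is inactive, so the optimality condition of [S.3] bounds the stationarity residual at $x[n+1]$ by $\varepsilon/2+e_n+\Lambda r\le\varepsilon$.

The expected number of steps of type ii) is at most $32\Lambda\Delta/\varepsilon^2+0.08n_*\le0.28n_*$. Type iii) therefore has probability at least $0.68$.

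Under the second hypothesis, type i) never occurs, and at most $32\Lambda\Delta/\varepsilon^2<n_*$ steps have type ii). ∎

For randomized trackers we bound the expected load. Stopping at $100$ times this bound gives a worst-case guarantee and leaves a success probability of at least $0.67$. We will use that $\|\bar x[n]-\bar x[n']\|\le2r|n-n'|$.

### B. Tracking on the complete graph

*Proof of Theorem 2(a).* Take $o=1$. Raising each $L_i$ to at least $L_2/I^2$ changes the claimed bounds only by constants, so we assume $L_i\ge L_2/I^2$. Agent 1 broadcasts $\bar x[n]$ relative to $\bar x[n-1]$, using $O(m)$ bits.

Give each agent $i\ge2$ a parameter $\tau_i>0$ and the period $P_i=\lceil\tau_i\rceil$. When $P_i$ divides $n$, the agent reports $\nabla f_i(\bar x[n])$ rounded at scale $L_ir\tau_i$. Encoded relative to the previous report, this takes
$$O\big(m\log(2+P_i/\tau_i)\big)=O(mP_i/\tau_i)$$
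bits, that is, $O(m/\tau_i)$ bits per iteration. For both choices of $\tau_i$ below, the scales are at least $c\varepsilon/I^2$. The first reports therefore cost $O(E_0)$ in total.

*Deterministic tracker.* Let $\tilde\pi[n]$ be the sum of the latest reports. Its error is at most $3r\sum_{i\ge2}L_i\tau_i$. Choose
$$\tau_i=\frac{\Lambda}{20L_i^{1/2}\sum_{j\ge2}L_j^{1/2}} .$$
The error is then at most $3\varepsilon/80<\varepsilon/25$, and $\sum_{i\ge2}\tau_i^{-1}=20\big(\sum_{i\ge2}L_i^{1/2}\big)^2/\Lambda$.

*Randomized tracker.* Use independent unbiased rounding, and add the recursive correction of [22] between reports. At every other iteration $n$, agent $i$ is selected independently with probability $1/P_i$. If selected, it sends $\nabla f_i(\bar x[n])-\nabla f_i(\bar x[n-1])$ rounded at scale $L_ir$, using $O(m)$ bits. Agent 1 adds $P_i$ times this vector to its estimate of $\nabla f_i$. Each report resets that estimate, and $\tilde\pi[n]$ is the sum of the estimates.

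All the errors are martingale differences, conditionally independent across agents. Each correction has variance at most $9P_iL_i^2r^2$. Since $P_i(P_i-1)\le2\tau_i^2$, the mean squared error is at most $19r^2\sum_{i\ge2}L_i^2\tau_i^2$. Choose
$$\tau_i=\frac{\Lambda}{30L_i^{2/3}\big(\sum_{j\ge2}L_j^{2/3}\big)^{1/2}} .$$
The mean squared error is then below $(\varepsilon/25)^2$, and $\sum_{i\ge2}\tau_i^{-1}=30\big(\sum_{i\ge2}L_i^{2/3}\big)^{3/2}/\Lambda$.

In both cases $\sum_{i\ge2}\tau_i^{-1}\ge1$, so the expected load is $O\big(mn_*\sum_{i\ge2}\tau_i^{-1}+E_0\big)$. Lemma 5 completes the proof. ∎

### C. Tracking on general networks

In this subsection, $\lesssim$ hides powers of $\log(Q\Gamma/\varepsilon)$.

**Lemma 6.** *There is an agent $o$ with the following property. For every $\vartheta>0$ there are probabilities $q_i\ge\min\{1,L_i/\vartheta\}$, $i\ne o$, such that*
$$\sum_{i:\,q_i<1}L_i^2/q_i\lesssim\vartheta^2 .$$
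*Moreover, if each agent $i$ is sampled with probability $q_i$, the sample can be joined to $o$ by a tree in $\mathcal G$ with $\lesssim\Xi/\vartheta$ edges in expectation.*

*Proof.* By [23], every graph on $I$ vertices can be partitioned into cells of diameter $O(\log I)$ and colored with $O(\log I)$ colors, so that cells of the same color are not adjacent.

For each scale $D=2,4,\dots$, apply this to the $D$-th power of $\mathcal G$. We obtain cells of diameter $\lesssim D$ in $\mathcal G$, and cells of the same color are at distance at least $D$. For $D=1$, use singletons and one color. Only $O(\log I)$ scales are needed.

By (2), the $k$-th heaviest cell of a color has weight at most $\Xi/(Dk^{3/2})$ when $k\ge2$. Hence, for every $k\ge1$,

$$\text{the weight outside the $k$ heaviest cells of each color is}\ \lesssim\Xi/(D\sqrt k).\tag{9}$$

*Choice of $o$.* Any cell at distance at least $D$ from the heaviest cell has weight at most $\Xi/D$. Combining this with (9) for $k=1$, all but $\lesssim\Xi/D$ of the weight lies in one set of diameter $\lesssim D$. For $D=1$, this set is a single agent. Summing over the scales gives
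$$\sum_{i,j}L_iL_j\operatorname{dist}(i,j)\lesssim\Xi\sum_iL_i .$$
So some agent $o$ satisfies $\sum_iL_i\operatorname{dist}(i,o)\lesssim\Xi$.

*Far agents.* Put $R=\Xi/\vartheta$. If $\operatorname{dist}(i,o)>R$, set $q_i=\min\{1,L_i/\vartheta\}$. These agents have total weight $\lesssim\vartheta$, so they contribute $\lesssim\vartheta^2$ to the sum in the lemma. Joining each sampled one to $o$ by a shortest path takes $\lesssim R$ edges in expectation.

*Near agents.* Consider the scales $D\le\min\{R,I\}$, and let $k_D=\lceil R/D\rceil$. Call an agent *light at $D$* if it lies outside the $k_D$ heaviest cells of its color. If a near agent is light at no scale, set $q_i=1$. Otherwise set $q_i=\min\{1,L_i\sqrt{k_D}/\vartheta\}$, for the largest $D$ at which it is light.

By (9), each scale contributes $\lesssim\vartheta\,\Xi/(Dk_D)\le\vartheta^2$ to the sum in the lemma. Also, every near agent that is light at $D$ has $q_i\le L_i\sqrt{k_D}/\vartheta$. The expected number of cells at scale $D$ that contain a sampled near agent is therefore
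$$\lesssim k_D+\Xi/(D\vartheta)\lesssim R/D .$$

Choose one sampled near agent as the representative of each such cell. Join it to the representative of its own cell at scale $2D$, or to $o$ at the last scale. Each of these paths has length $\lesssim D$, so the expected total is $\lesssim R$. ∎

*Proof of Theorem 2(b).* Take $o$ from Lemma 6. Compute $\tilde\pi[0]$ by summing along a spanning tree. Every transmission waits until its link appears.

For $n\ge1$, let $2^j$ be the largest power of two dividing $n$, and let $n'=n-2^j$. Draw an independent sample $\mathcal S$ using Lemma 6, with $\vartheta=\Lambda/(2^j\varsigma)$ for a parameter $\varsigma\ge1$. Send $\bar x[n]$ and $\bar x[n']$ down its tree, and aggregate on the way back:

$$\tilde\pi[n]=\tilde\pi[n']+\sum_{i\in\mathcal S}\frac{\nabla f_i(\bar x[n])-\nabla f_i(\bar x[n'])}{q_i}.$$

The last term is conditionally unbiased, with variance
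$$\lesssim(2^jr\vartheta)^2\le(\varepsilon/\varsigma)^2 .$$
Each $\tilde\pi[n]$ contains at most $\log_2(2n_*)$ such terms. Some $\varsigma\lesssim1$ therefore makes the root mean squared error at most $\varepsilon/50$.

Round every partial sum at scale $\varepsilon/(50I\log_2(4n_*))$. This adds at most $\varepsilon/50$ to the error. All partial sums have norm at most $I(\Gamma+n_*\varepsilon)$, and all points have norm at most $2rn_*$. Each message thus takes $O(m\log(Q\Gamma/\varepsilon))$ bits.

Level $j$ is used at most $n_*/2^j$ times, with $\lesssim2^j\Xi/\Lambda$ expected transmissions each time. The expected total is
$$\lesssim n_*\Xi/\Lambda+I\lesssim\Xi\Delta/\varepsilon^2 .$$
Lemma 5 now applies. ∎

*Proof of Theorem 2(c).* Take $o=1$. In each iteration, send $\bar x[n]$ down an out-tree of recurrent links. Sum the gradients up an in-tree, rounding at scale $\varepsilon/(25I)$. This uses at most $2I$ messages of $O(m\log(Q\Gamma/\varepsilon))$ bits, and the deterministic part of Lemma 5 applies. ∎

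## V. Special Cases and Connection with Current Algorithms

**On the role of the topology.** Let $L_i=L/I$. Since $k\min_aL(V_a)\le L$, the ratio $\Xi/L$ is at most the largest $D\sqrt k$ for which $k\ge2$ agents lie at pairwise distance at least $D$. Counting disjoint balls gives the upper bounds in Table I. Singletons give the lower bounds in the first two rows. The outer halves of the legs, or two opposite arcs of the ring, give the other two.

**Table I.** Least load, in units of $mL\Delta/\varepsilon^2$.

| Network | Randomized | Deterministic | Tight up to |
|---|---|---|---|
| Complete graph | $\sqrt I$ | $I$ | constants and the term $E_0$ |
| Square grid | $\sqrt I$ | $I$ | logarithms |
| Star of at least two paths of length $D$ | $\sqrt{ID}$ | $I$ | logarithms |
| Ring, directed or undirected | $I$ | $I$ | logarithms |

**SONATA and NEXT [1]–[3].** These methods are deterministic, and each agent sends $O(m)$ numbers per iteration. Theorem 1 shows that no choice of surrogate, local solver or quantizer can bring the average load per agent below order $mL\Delta/\varepsilon^2$ bits. It does not say that their network-dependent constants are optimal.

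**Variance-reduced methods [22], [24], [25].** For equal constants and no constraints, the randomized upper bound of Corollary 1 is essentially that of SPIDER [22] and MARINA [24]. Theorem 1 shows that this rate cannot be improved by any protocol.

For unequal constants, importance sampling gives the factor $\sqrt I\sum_iL_i$ [25]. By Hölder's inequality, the factor $(\sum_{i\ge2}L_i^{2/3})^{3/2}$ in Theorem 2 is never larger. It is smaller by order $\sqrt I$ when, for example, $L_i=i^{-2}$.

## VI. Conclusion

We determined the number of bits needed to find a stationary point of (1) in high dimension, over all algorithms. The bounds are tight up to constants on the complete graph with equal smoothness constants. For randomized algorithms, they are tight up to logarithms for all smoothness constants and all networks with recurrent bidirectional links.

Three questions remain open. The lower bounds require $m\ge C_0Q\log Q$, and we do not know the answer in smaller dimension. On general directed networks, we do not have a matching randomized upper bound. Finally, our algorithms use labels and knowledge of the graph sequence, and it is open whether their load can be attained without these.
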